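# Matrix Sketching over Sliding Windows with Exact Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliding-window matrix sketch approximates the covariance of the rows $A_W$ received in the last $N$ time units, with error $\varepsilon\|A_W\|_F^2$. The DS-FD algorithm of Yin et al. does this with $O(1/\varepsilon)$ stored rows per layer. However, it keeps rows that have left the window, and its answers can reveal them exactly. We ask how much space is needed if the sketch must *forget*, so that its memory is a function of the current window and the clock.

We give an algorithm, BD-FD, that forgets by dumping snapshots backward in time. For normalized sequence-based windows it is deterministic and uses $O(d/\varepsilon)$ space. For unnormalized and time-based windows it matches DS-FD in expectation with randomization, and up to an iterated-logarithm factor without. Such a factor is necessary for deterministic sketches that store linear combinations of rows. A single time-based layer needs $\Theta(\varepsilon^{-1}\log^*N)$ rows, and our bounds for the full problem agree up to $\log\log^*N$.

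## 1 Introduction

**Table 1.** Order of the number of stored $d$-dimensional rows. Nonzero rows have squared norm in $[1,R]$, and $\lambda(x)=\log^*x/\log\log^*x$. Randomized bounds are expectations. The lower bounds concern deterministic forgetful row-based algorithms (Section 2.1). The first is the trivial rank bound. The others assume $R\le N$ and the hypotheses of Theorem 6.3.

| | Forgets | Sequence, normalized | Sequence, unnormalized | Time-based ($R=1$ if normalized) |
|---|---|---|---|---|
| DS-FD [1] | no | $\frac1\varepsilon$ | $\frac1\varepsilon\log R$ | $\frac1\varepsilon\log(\varepsilon NR)$ |
| BD-FD, randomized | yes | $\frac1\varepsilon$ | $\frac1\varepsilon\log R$ | $\frac1\varepsilon\log(\varepsilon NR)$ |
| BD-FD, deterministic | yes | $\frac1\varepsilon$ | $\frac{\log^*R}\varepsilon\log R$ | $\frac{\log^*N}\varepsilon\log(\varepsilon NR)$ |
| Lower bound | yes | $\frac1\varepsilon$ | $\frac{\lambda(R)}\varepsilon\log R$ | $\frac{\lambda(N)}\varepsilon\log(\varepsilon NR)$ |

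Streams of vectors are often too large to keep, so they are replaced by small matrices with nearly the same covariance. FrequentDirections (FD) [2, 3] does this deterministically with $O(1/\varepsilon)$ rows. In the sliding window model [4], only recent rows count. Sometimes this is because old data is stale. Sometimes it is because old data may no longer be retained.

Wei et al. [5] introduced matrix sketching over sliding windows and gave algorithms based on sampling, exponential histograms (LM-FD) and dyadic intervals (DI-FD). Braverman et al. [6] treated further problems in linear algebra. Yin et al. [1] adapted the snapshots of Lee and Ting [7] to obtain DS-FD, which needs no more space than FD on normalized rows. Later work extended DS-FD to matrix products [8, 9] and accelerated it [10].

**Motivations.** DS-FD saves space by carrying a residual sketch across the boundary of the window. Let $d\ge3$, $\varepsilon\le1/3$ and $\varepsilon N>1$. Feed it a private unit row $x$ orthogonal to $e_1$, followed by copies of $e_1$. The residual has rank at most two, so it never shrinks, and $x$ never reaches the dump threshold. Until time $2N$, every reported covariance has the form $x^\top x+c\,e_1^\top e_1$. Thus $x$ can be read off, up to sign, for a whole window after it expires. AeroSketch [10] omits the periodic restart, so it has no deadline by which $x$ must disappear.

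We call a sketch *forgetful* if expired rows have no influence on its memory. This is history independence [11] for a sliding window, and a clocked version of the definite automata of [12]. Merely discarding expired items is weaker: Immorlica et al. [13] show that the choice of which recent items to keep can encode old data.

Some older methods can be made to forget, at a higher cost. Row sampling needs order $\varepsilon^{-2}$ rows or more. On normalized rows, DI-FD forgets if each block is dropped as soon as its first row expires, but it loses at least a factor $\log(1/\varepsilon)$. **Can the space bounds of DS-FD be attained by a sketch that forgets?**

### 1.1 Our Contributions

- **Forgetting in the space of DS-FD.** BD-FD (Backward Dump FD) is forgetful and has the bounds in Table 1. Its error guarantee holds with certainty, even in the randomized version.
- **A separation.** In the unnormalized and time-based models, no deterministic forgetful row-based algorithm matches DS-FD. The overhead is $(\log^*R)^{1-o(1)}$ and $(\log^*N)^{1-o(1)}$, respectively. For a single time-based layer it is exactly $\Theta(\log^*N)$.
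- **The role of the clock.** If the answer depends on the window alone and commutes with rotations, as the true covariance does, then a row-based algorithm needs $\Omega(N)$ rows in high dimension.

Several ingredients are borrowed. Thresholded snapshots come from [1, 7]. Backward passes are used in exact window aggregation [18], and geometrically shrinking level sizes in quantile sketches [19]. We synchronize by deterministic coin tossing [14], iterated as in locally consistent parsing [15]. The $\log^*$ in the lower bound comes from shift graphs [17], as in Linial's bound for coloring a ring [16]. The new steps are a backward dump that tolerates non-monotone input, a trace bound for shift-invariant subspaces, and a construction that makes many layers expensive at once.

## 2 Preliminaries

### 2.1 Problem Definition

At each time $t=1,2,\dots$ we receive a row $a_t\in\mathbb R^{1\times d}$ of *mass* $w_t=\|a_t\|_2^2$. In the *sequence-based* model $w_t\in[1,R]$. In the *time-based* model $w_t\in\{0\}\cup[1,R]$. *Normalized* means $R=1$. A time with $w_t>0$ is an *arrival*. For an interval $I$, put
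$$w(I)=\sum_{t\in I}w_t,\qquad \Sigma(I)=\sum_{t\in I}a_t^\top a_t .$$
The window at time $T$ is $W=(T-N,T]$, restricted to positive times.

**Problem 1 (Forgetful sketching).** At every time $T\ge N$, return a matrix $B_T$ with $\|\Sigma(W)-B_T^\top B_T\|_2\le\varepsilon\,w(W)$. After each update, the memory and the answer must be functions of $T$ and $(a_t)_{t\in W}$. For a randomized algorithm they may also depend on the coins tossed during $W$.

As in [1], arithmetic is exact. Eigenvectors are chosen from a matrix by a fixed rule. Logarithms are to base two, and are read as at least one inside asymptotic bounds.

An algorithm is *row-based* if on every stream there are subspaces $V_t$ with
$$V_0=\{0\},\qquad V_t\subseteq V_{t-1}+\operatorname{span}(a_t),\qquad \operatorname{rowspace}(B_t)\subseteq V_t .$$
We think of $V_t$ as the span of the stored rows and charge the algorithm $\dim V_t$. The choice of $V_t$ may depend arbitrarily on $a_1,\dots,a_t$. The model includes row sampling, hashing, random projection, LM-FD, DI-FD, DS-FD and BD-FD.

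### 2.2 FrequentDirections

For an integer $\ell\ge1$, the deterministic streaming algorithm $\mathrm{FD}_\ell$ [2, 3] maintains a matrix $C$ with at most $2(\ell-1)$ rows, in amortized time $O(d\ell)$ per row. After reading an interval $I$, it satisfies
$$\|\Sigma(I)-C^\top C\|_2\le w(I)/\ell .$$
For $\ell=1$ the sketch is empty.

## 3 Our Method

A DS-FD snapshot stamped $s$ depends on rows before $s$. We reverse this dependence. Every record in our memory has a stamp $s$ and depends only on the rows from $s$ on. Deleting records with expired stamps then removes every trace of expired rows.

Regard each arrival $s$ as the possible *start* of a future window. Running one FD sketch per start would be forgetful but too large. Instead, starts meet at common times. Those that meet at time $p$ share one fresh FD sketch from $p$ on. Their covariances $\Sigma[s,p)$ are encoded in one list of snapshots, computed from the newest start to the oldest.

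### 3.1 Algorithm Description

**Backward dump.** The matrices to be encoded are known only approximately, and the approximations need not increase in the semidefinite order. We therefore allow snapshots of either sign.

> **Algorithm 1: Dump$(G_1,\dots,G_n;\delta)$**
>
> Set $H_0=0$. For $i=1,\dots,n$:
> 1. Record as snapshots the orthonormal eigenpairs $(\sigma,v)$ of $G_i-H_{i-1}$ with $|\sigma|\ge4\delta$.
> 2. Set $H_i=H_{i-1}+\sum\sigma\,v^\top v$, summing over these pairs.

**Lemma 3.1.** *Let $0\preceq\Sigma_1\preceq\dots\preceq\Sigma_n$, and let $G_i$ be symmetric with $\|G_i-\Sigma_i\|_2\le\delta$. Then $\|H_i-\Sigma_i\|_2\le5\delta$ for all $i$, and at most $\operatorname{tr}(\Sigma_n)/\delta$ snapshots are recorded.*

The proof is in Appendix A.1.

**Meeting rules.** Fix $m_0\ge1$ and let $m_j=256^jm_0$. A *meeting rule* provides a timer for each level $j\ge0$ and each arrival $p$. The timer reads the clock, the masses $w_p,w_{p+1},\dots$, and any coins tossed at those times. It rings at an arrival $\nu_j(p)\ge p$, or never. For every $T$ and all arrivals $p\le p'$ in $W$, we require:

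- **(M1)** If $\nu_j(p')\le T$, then $\nu_j(p)\le\nu_j(p')$.
- **(M2)** If $\nu_j(p)\le T$, then $w[p,\nu_j(p)]\ge m_j$. Otherwise $w[p,T]\le2m_j$.

Put $\tau_0(s)=s$ and $\tau_{j+1}(s)=\nu_j(\tau_j(s))$. A start $s\in W$ has *level* $j$ if $\tau_j(s)\le T<\tau_{j+1}(s)$. It then belongs to the *node* $(j,\tau_j(s))$. The rule has *load* $\rho\ge1$ if $m_0=O(\rho)$ and each level $j\ge1$ always has $O(\rho)$ nonempty nodes.

**Data structures.** Given a mass floor $F\ge1$, set
$$\theta_j=2^{-10}\varepsilon\max\{m_j,\sqrt{m_jF}\},\qquad \ell_j=\lceil2m_j/\theta_j\rceil .$$
Let $j_0\ge1$ be the least index with $m_{j_0}\ge1/\varepsilon$. The rows of starts below level $j_0$ are kept in a buffer, with their times and their coins for those levels. A nonempty node $(j,p)$ with $j\ge j_0$ holds:

- its timer and an $\mathrm{FD}_{\ell_j}$ sketch $C$ of the rows from $p$ on, both stamped with the node's newest start;
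- a list of snapshots, each stamped with one of its starts.

For a start $s$ of the node, let $H(s)$ be the sum of $\sigma v^\top v$ over its snapshots stamped $s$ or later.

**Update algorithm.** To *create* $(j,T)$ from starts $s_1>\dots>s_n$ with estimates $G(s_i)$, run Dump$(G(s_1),\dots,G(s_n);\theta_j/5)$. Stamp the snapshots of step $i$ with $s_i$. Then open an empty FD sketch and start the timer.

> **Algorithm 2: Update$(a_T)$**
> 1. Erase all records stamped $T-N$ or earlier. If $a_T=0$, stop.
> 2. Append $a_T$ to the buffer. Simulate the timers on the buffer to find the starts with $\tau_{j_0}(s)=T$. If there are any, create $(j_0,T)$ from them with $G(s)=\Sigma[s,T)$, and remove their rows.
> 3. For $j=j_0,j_0+1,\dots$, give $w_T$ to all level-$j$ timers, including a new one. If any ring, replace their nodes by one node $(j+1,T)$. Create it with $G(s)=H(s)+C^\top C$, taken from the old node of $s$.
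> 4. Insert $a_T$ into the FD sketch of every node.

Step 3 does not need a list of all starts. The matrix $G(s)$ changes only at stored stamps, and Dump records nothing when an input repeats. So it suffices to visit the stored stamps. Records are laid out in stamp order.

**Query algorithm.** If there is no node, return the buffer. Otherwise take the node with the oldest stamp, and add all its snapshots to $C^\top C$. Return a factor $B_T$ of the positive part of this matrix.

### 3.2 Analysis

**Theorem 3.2.** *With any meeting rule, BD-FD is forgetful and satisfies*
$$\|\Sigma(W)-B_T^\top B_T\|_2\le\varepsilon\max\{w(W),F\}.$$
*If the rule has load $\rho$ and $w(W)\le M$, the number of stored rows is*
$$O\!\left(\frac\rho\varepsilon\log\Big(2+\frac M{\max\{F,1/\varepsilon\}}\Big)\right).$$

In the normalized sequence-based model, the clock supplies a meeting rule. Take $m_0=1$, and let $\nu_j(p)$ be the first multiple of $m_j$ that is at least $p+m_j-1$.

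**Corollary 3.3.** *Normalized sequence-based windows have a deterministic forgetful sketch using $O(d/\varepsilon)$ space. If $N$ is at least a sufficiently large constant times $\varepsilon^{-3}$, its amortized update time is $O(d/\varepsilon)$.*

Both proofs are in Appendix A.2.

## 4 Sequence-based Model

### 4.1 High-Level Ideas

With unnormalized rows, meetings must be spaced by mass. A running total of the mass would do this, but it depends on expired rows. We instead select meeting times by a local rule on timestamps. Two copies of the rule started at different times soon make the same selections.

### 4.2 Algorithm Description

We use the maximal independent set algorithm of Cole and Vishkin [14] in the following form. For every integer $L\ge2$ there are an integer $r\ge2$ with $r=O(\log^*L)$ and an efficiently computable map $\chi:\{0,\dots,L-1\}^r\to\{0,1\}$ with this property. If adjacent terms of $x_1,x_2,\dots$ differ, then the bits $\chi(x_{n-r+1},\dots,x_n)$, $n\ge r$, contain neither $11$ nor $000$.

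**Deterministic rule.** A *cascade* started at time $p$ is a sequence of filters. Its $0$-ticks are the arrivals from $p$ on. Filter $i$ promotes some $i$-ticks to $(i+1)$-ticks.

The *gap* of an $i$-tick $t$ is $w(t^-,t]$, where $t^-$ is the previous $i$-tick, or $p-1$ if there is none. The tick is *heavy* if its gap is at least $2^{i+1}$, and *light* otherwise. Filter $i$ keeps a list of at most $r$ identifiers.

- On a heavy tick, it promotes the tick and clears the list.
- On a light tick, it appends the tick's identifier and retains the last $r$ entries. It promotes the tick if there are $r$ entries and $\chi$ equals $1$ on them.

The identifier of $t$ in filter $i$ is $\lfloor tR/2^i\rfloor\bmod L$, where $L=\lceil2R\rceil+1$.

Set $m_0=8r$. Let $\nu_j(p)$ be the first $(8j)$-tick $t$ of the cascade started at $p$ such that $w[p,t]\ge m_j$.

**Randomized rule.** Set $m_0=1$. For each arrival $t$ and level $j$, toss one independent coin with success probability $\min\{1,7w_t/m_j\}$. Let $\nu_j(p)$ be the first $t$ such that either $w[p,t]\ge m_j$ and this coin succeeds, or $w[p,t]\ge2m_j$.

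### 4.3 Analysis

**Lemma 4.1.** *Cascades run within one window have the following properties.*

*(a) Every $i$-tick has gap at least $2^i$.*

*(b) An interval read by the cascade that contains no $i$-tick has mass at most $3r2^i$.*

*(c) Cascades started at $p_0\le p$ agree on whether $t$ is an $i$-tick whenever $w[p,t]\ge8r2^i$.*

**Theorem 4.2.** *In the sequence-based model, BD-FD solves Problem 1 deterministically with $O(\varepsilon^{-1}\log R\,\log^*R)$ rows and $O((\log^*R)^2\log^2(NR))$ additional scalars. With the randomized rule it is always correct, and on any fixed stream it uses $O(d\varepsilon^{-1}\log R)$ expected space at each time.*

Both proofs are in Appendix A.3.

## 5 Time-based Model

Two changes handle idle periods. We use $t\bmod N$ as the identifier of $t$, so that identifiers within a window are distinct. We also take $F=1$ and $M=NR$. An empty window is answered exactly. The proofs of Lemma 4.1 and Theorem 4.2 then apply with $r=O(\log^*N)$.

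**Corollary 5.1.** *In the time-based model, BD-FD solves Problem 1 deterministically with $O(\varepsilon^{-1}\log(\varepsilon NR)\log^*N)$ rows and $O((\log^*N)^2\log^2(NR))$ additional scalars. With the randomized rule it is always correct and uses $O(d\varepsilon^{-1}\log(\varepsilon NR))$ expected space.*

## 6 Space Lower Bound

The hard inputs are moving averages of orthonormal vectors, whose dominant directions drift steadily. We first show that a sketch which treats consecutive steps of this drift alike must be large. We then force a forgetful algorithm to treat them alike.

Let $q\ge2$ and $k\ge1$. Let $\mathcal H$ have orthonormal basis $u_{i,c}$, for $i\in[q]$ and $c\in[k]$. Define the shift $S$ by $Su_{i,c}=u_{i+1,c}$ for $i<q$, and $Su_{q,c}=0$. For $i\in\mathbb Z$, put
$$f_{i,c}=q^{-1/2}\sum_{n\in[i,i+q)\cap[q]}u_{n,c}.$$
Call a subspace $Q\subseteq\mathcal H$ *accurate* if every unit $x\in\mathcal H$ orthogonal to $Q$ satisfies
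$$\sum_{i\in[q],\,c\in[k]}\langle f_{i,c},x\rangle^2\le q/12 .$$

**Lemma 6.1.** *Let $P$ be the orthogonal projection onto an accurate subspace $Q$. If $\|(I-P)SP\|_2\le\eta:=q^{-q-1}$, then $\dim Q\ge qk/20$.*

*Proof.* Put $D=\dim Q$. The vector
$$g_c=\frac1q\sum_{i\in[q]}f_{i,c}=q^{-3/2}\sum_{n\in[q]}n\,u_{n,c}$$
has squared norm at least $1/3$. Accuracy and convexity give $\|(I-P)g_c\|^2\le1/12$, so $\|Pg_c\|^2\ge1/4$. By convexity again,
$$\frac{qk}4\le\sum_{i\in\mathbb Z,\,c}\|Pf_{i,c}\|^2=D+2\sum_{n=1}^{q-1}\Big(1-\frac nq\Big)\operatorname{tr}(S^nP).\tag{1}$$
The equality holds because two indices at distance $n$ lie together in exactly $q-n$ intervals $[i,i+q)$.

Let $\hat S=PSP$. From
$$S^{n+1}P-\hat S^{n+1}=S(S^nP-\hat S^n)+(SP-\hat S)\hat S^n$$
we get $\|S^nP-\hat S^n\|_2\le n\eta$ for $n\ge1$. Since $S^q=0$, every complex eigenvalue of $\hat S$ has modulus at most $(q\eta)^{1/q}=1/q$. Both $\hat S$ and $S^nP-\hat S^n$ have rank at most $D$. Hence, for $1\le n<q$,
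$$|\operatorname{tr}(S^nP)|\le Dq^{-n}+Dn\eta\le2D/q .$$
The right side of (1) is therefore at most $5D$. ∎

**Theorem 6.2 (No clock).** *Let $\varepsilon\le1/12$, $N\ge2$ and $d\ge3N$. Suppose a row-based algorithm solves Problem 1 for normalized sequence-based windows, and $B_T^\top B_T=\Phi(A_W)$ for all $T\ge N$. If $\Phi(A\Gamma)=\Gamma^\top\Phi(A)\Gamma$ for every orthogonal $\Gamma$, then the algorithm stores at least $N/20$ rows on some stream.*

*Proof.* Feed it $a_t=N^{-1/2}(e_t+\dots+e_{t+N-1})$ for $t\le2N$. Take $q=N$ and $k=1$. Identify $\mathcal H$ with the first $N$ coordinates, and let $\Pi$ project onto them. Let $Y_T$ be the row space of $B_T$.

Successive windows differ by a cyclic shift of coordinates, and $Y_N$ is supported on the first $2N-1$ coordinates. So $\Pi Y_{N+i}=S^i\Pi Y_N$ for $0\le i<N$. The sum $Q$ of these spaces is $S$-invariant. It is accurate by the error guarantee at time $N$. Finally, $\Pi a_t=0$ for $t>N$, so $Q\subseteq\Pi V_N$. Apply Lemma 6.1. ∎

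The covariance reported in Corollary 3.3 does commute with rotations. Access to the clock thus reduces the cost from $\Omega(N)$ rows to $O(1/\varepsilon)$. The next theorem allows a clock and assumes no rotational symmetry.

**Theorem 6.3.** *Fix $\varepsilon\le1/36$. Let $U=N$ in the time-based model, and $U=\min\{R,N\}$ in the sequence-based model. Suppose $U$ is sufficiently large in terms of $\varepsilon$, and $d\ge\varepsilon^{-1}\log^2U$. Then every deterministic row-based algorithm for Problem 1 stores*
$$\Omega\!\left(\frac{\log U}\varepsilon\cdot\frac{\log^*U}{\log\log^*U}\right)$$
*rows on some stream. The implied constant is absolute.*

*Proof.* **Parameters.** Set
$$k=\Big\lfloor\frac1{36\varepsilon}\Big\rfloor,\quad q=\Big\lfloor\frac{\log^*U}4\Big\rfloor,\quad J=\Big\lfloor\frac{\log U}{2\log(2q)}\Big\rfloor,\quad \bar h=\lfloor\sqrt{\log U}\rfloor .$$
Choose orthonormal vectors $e_0$ and $e_{j,h,c}$, for $j\in[J]$, $h\in[\bar h]$ and $c\in[k]$. We call $j$ a level and $h$ a *height*. Let $E_j$ be the span of $e_0$ and the vectors of level at most $j$.

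In the time-based model, a *blank* is the zero row and $\mu_1=1$. In the sequence-based model, a blank is $e_0$ and $\mu_1=N$. Put
$$\mu_j=(2q)^{j-1}\mu_1,\qquad \Delta=k\lceil N/\sqrt U\rceil,\qquad \Delta_h=(J+1)^h\Delta .$$
Then $k\lceil\mu_j/R\rceil\le\Delta$ for $j\le J$. Also $J\Delta_{\bar h}\le N$, because $(J+1)^{\bar h+1}=U^{o(1)}$.

A *word* assigns rows to an interval of times. By induction on $j$, we define a word $Y_j(o,h)$ on $(o,o+j\Delta_h]$ for every integer $o\ge0$ and every height $h$. Its rows will lie in $E_j$, and for $j\ge1$ its nonblank mass will be at most $2qk\mu_j$. The words $Y_0$ are empty.

**Test words.** Fix $j$ and $o$. *Slot $h$* is the interval $(o+\Delta_h-\Delta,\ o+j\Delta_h]$. The slots are disjoint and occur in order of height.

For a tuple $\mathbf h=(h_1<\dots<h_{2q-1})$, define a word $y(\mathbf h)$ running from the beginning of slot $h_1$ to the end of slot $h_q$. For each $i\le q$, fill slot $h_i$ as follows.

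- Its first $\Delta$ positions contain, for each $c$ in turn, $\lceil\mu_j/R\rceil$ equal rows of total mass $\mu_j$ in the direction
$$q^{-1/2}(e_{j,h_i,c}+\dots+e_{j,h_{i+q-1},c}).$$
- Its remaining positions contain $Y_{j-1}(o+\Delta_{h_i},h_i)$.

All unfilled positions are blank. Every row has a legal mass. The nonblank mass is at most $q(k\mu_j+k\mu_j)=2qk\mu_j$.

Let $[s,t]$ be the interval of $y(\mathbf h)$, which has length at most $N$. Put
$$Z(\mathbf h)=E_{j-1}+\operatorname{span}\{e_{j,h,c}:h>h_q,\ c\in[k]\}.$$
An *extension* of $y(\mathbf h)$ is a legal stream that agrees with it on $[s,t]$ and has all later rows in $Z(\mathbf h)$. Let $\mathcal R(\mathbf h)$ be the span of the rows of $B_T$, over all extensions and all $T\ge s+N-1$.

By forgetfulness, *we obtain the same space if we fix the rows before $s$ in any way we like*. Taking them blank shows that $\mathcal R(\mathbf h)\subseteq E_j$.

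Let $\Pi_{\mathbf h}$ send $e_{j,h_i,c}$ to $u_{i,c}$ for $i\le q$, and vanish on the orthogonal complement of these vectors. Define $Q(\mathbf h)=\Pi_{\mathbf h}\mathcal R(\mathbf h)$. It has three properties.

*(i) $Q(\mathbf h)$ is accurate.* Extend by blanks and consider the window beginning at $s$. Its mass is at most $3qk\mu_j$. If a unit $x\in\mathcal H$ is orthogonal to $Q(\mathbf h)$, then $\Pi_{\mathbf h}^\top x$ is orthogonal to the rows of the answer. The error guarantee gives
$$\mu_j\sum_{i\in[q],\,c}\langle f_{i,c},x\rangle^2\le3\varepsilon qk\mu_j\le q\mu_j/12 .$$

*(ii) If $\mathbf h'=(h_2<\dots<h_{2q})$, then $SQ(\mathbf h')\subseteq Q(\mathbf h)$.* The two words agree where they overlap. Choose the history before $y(\mathbf h')$ to agree with $y(\mathbf h)$. Every extension of $y(\mathbf h')$ with this history is an extension of $y(\mathbf h)$, so $\mathcal R(\mathbf h')\subseteq\mathcal R(\mathbf h)$. Choosing a blank history instead shows that each $b\in\mathcal R(\mathbf h')$ is orthogonal to all $e_{j,h_1,c}$. Hence $S\Pi_{\mathbf h'}b=\Pi_{\mathbf h}b\in Q(\mathbf h)$.

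*(iii) On any stream that contains $y(\mathbf h)$ on $[s,t]$,*
$$\dim(V_t\cap E_j)-\dim(V_t\cap E_{j-1})\ge\dim Q(\mathbf h).\tag{2}$$
Use the history of that stream. Since the algorithm is row-based, each $b\in\mathcal R(\mathbf h)$ equals $v+z$ with $v\in V_t$ and $z\in Z(\mathbf h)$. Both $b$ and $z$ lie in $E_j$, so $v$ does too. The map $\Pi_{\mathbf h}$ vanishes on $Z(\mathbf h)\supseteq E_{j-1}$. Its restriction to $V_t\cap E_j$ therefore has image containing $Q(\mathbf h)$ and kernel containing $V_t\cap E_{j-1}$.

**Most heights are good.** Call $h$ *good for $(j,o)$* if some tuple with $h_q=h$ has $\dim Q(\mathbf h)\ge qk/20$. Otherwise call it *bad*.

Color each tuple by the projection matrix onto $Q(\mathbf h)$, with entries rounded down to multiples of $\eta/(qk)$. This uses at most $\kappa=(3qk/\eta)^{(qk)^2}$ colors. Suppose $\mathbf h$ and $\mathbf h'$ as in (ii) have the same color. Their projections satisfy $\|P-P'\|_2\le\eta$ and $(I-P)SP'=0$. So $\|(I-P)SP\|_2\le\eta$, and $h_q$ is good by Lemma 6.1.

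Among tuples of bad heights, a tuple and its shift thus always have different colors. We apply the standard shift-graph argument [16, 17]. Given such a coloring of increasing $n$-tuples, color each $(n-1)$-tuple by the set of colors of its right extensions. The new coloring has the same property, because the color of $(h_1,\dots,h_n)$ lies in the set of $(h_1,\dots,h_{n-1})$ but not in that of $(h_2,\dots,h_n)$. At $n=1$ all colors are distinct.

So there are at most $K$ bad heights, where $K$ is obtained from $\kappa$ by $2q-2$ exponentiations. Since
$$\log^*K\le2q+O(\log^*(qk))\le(\tfrac12+o(1))\log^*U$$
and $\log^*(\bar h/4)\ge\log^*U-O(1)$, we have $K\le\bar h/4$.

If $h$ is good, let $Y_j(o,h)$ be a witnessing word $y(\mathbf h)$, preceded by blanks. If $h$ is bad, let it be $Y_{j-1}(o+\Delta_h,h)$, preceded by blanks. In both cases it ends with $Y_{j-1}(o+\Delta_h,h)$. This completes the induction.

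**Many levels at once.** Choose an integer $t\in(N,2N]$ and a height $h$ independently and uniformly. Put $o_j=t-j\Delta_h$, which lies in $[2N]$. For fixed $j$, the pair $(o_j,h)$ determines $(t,h)$, and at most $2NK$ pairs in $[2N]\times[\bar h]$ are bad. So $h$ is bad for $(j,o_j)$ with probability at most $2K/\bar h\le1/2$.

Fix $(t,h)$ for which at least $J/2$ levels are good. Feed the algorithm blanks followed by $Y_J(o_J,h)$. This stream ends at time $t$ and has every $Y_j(o_j,h)$ as a suffix. Summing (2) over the good levels gives $\dim V_t\ge Jqk/40$, as claimed. ∎

One layer of DS-FD solves a simpler task with $O(1/\varepsilon)$ rows: it achieves error $\varepsilon M$ whenever $w(W)\le M$. For this task our bounds match.

**Corollary 6.4.** *Consider normalized time-based windows under the hypotheses of Theorem 6.3, with $\varepsilon^{-1}\log^*N\le M\le\sqrt N$. For a deterministic forgetful row-based algorithm, $\Theta(\varepsilon^{-1}\log^*N)$ rows are necessary and sufficient for this task.*

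*Proof.* For the upper bound, run BD-FD with $F=M$ and discard nodes with $m_j>256M$. By (M2), no such node exists when $w(W)\le M$. For the lower bound, repeat the preceding proof with $J=1$ and $\mu_1=\lfloor M/(qk)\rfloor$. The window used in (i) has mass $qk\mu_1\le M$, and the permitted error is $\varepsilon M\le2\varepsilon qk\mu_1$. ∎

## 7 Conclusion

Exact forgetting costs only a constant factor in space for normalized sequence-based windows. With randomization, the same holds in expectation in all four models. Deterministic row-based sketches must pay an iterated logarithm in the other three.

A factor $\log\log^*U$ remains between our multilayer bounds. The lower bounds count rows, so they do not cover arbitrary bit encodings. We have not optimized constants or run experiments.

## A Appendix

### A.1 Proof of Lemma 3.1

By construction $\|G_i-H_i\|_2<4\delta$, which gives the error bound.

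For the count we use the nuclear norm $\|\cdot\|_*$. Let $P$ project onto the $p_i$ eigenvectors dumped at step $i$, and let $\bar P=I-P$. Put $X=\Sigma_i-H_{i-1}$ and $E=\Sigma_i-G_i$. Then
$$\Sigma_i-H_i=\bar PX\bar P+PE+\bar PEP .$$
The last two terms each have nuclear norm at most $p_i\delta$. Deleting off-diagonal blocks does not increase the nuclear norm, so
$$\|X\|_*\ge\|PXP\|_*+\|\bar PX\bar P\|_*\ge3p_i\delta+\|\bar PX\bar P\|_* .$$
With $\Sigma_0=0$, it follows that
$$\|\Sigma_i-H_i\|_*\le\|X\|_*-p_i\delta\le\|\Sigma_{i-1}-H_{i-1}\|_*+\operatorname{tr}(\Sigma_i-\Sigma_{i-1})-p_i\delta .$$
Summing over $i$ gives $\delta\sum_ip_i\le\operatorname{tr}\Sigma_n$. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

By (M1) and induction, starts $s\le s'$ with $\tau_j(s')\le T$ satisfy $\tau_j(s)\le\tau_j(s')$. So each node consists of consecutive arrivals, and the buffer holds the newest ones. By (M2), a start of level $j$ satisfies
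$$w[s,\tau_j(s))\le2\sum_{i<j}m_i\le\frac{m_j}{100},\qquad w[\tau_j(s),T]\le2m_j.\tag{3}$$
If $j\ge1$, then also $m_j\le256\,w(W)$.

**Forgetting.** We claim that, for $s\in W$, the records stamped $s$ or later are determined by the clock and by the rows and coins in $[s,T]$.

These data determine the levels and meeting times of all starts $s'\ge s$. They therefore determine which of these starts are buffered and which nodes contain the others. They also determine the stamps, timers and FD sketches of those nodes.

A snapshot stamped $s'$ is computed only from the estimates $G(s'')$ with $s''\ge s'$ in the same node. At level $j_0$ these are exact covariances of rows from $s'$ on. At higher levels they are determined by induction on the level. This proves the claim. Step 1 erases all records with stamps outside $W$, so the algorithm is forgetful.

**Error.** We show that every stored node $(j,p)$ and each of its starts $s$ satisfy
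$$\|H(s)-\Sigma[s,p)\|_2\le\theta_j,\qquad\|C^\top C-\Sigma[p,T]\|_2\le\theta_j .$$
The second inequality follows from (3) and the choice of $\ell_j$. For the first, consider the node's creation. The matrices $\Sigma[s,p)$ increase as $s$ decreases. Their estimates are exact if $j=j_0$. Otherwise, by induction, they have error at most $2\theta_{j-1}\le\theta_j/8$. So Lemma 3.1 applies with $\delta=\theta_j/5$.

If there is no node, the answer is exact. Otherwise the query forms $H(s)+C^\top C$ for the oldest arrival $s\in W$. This is within $2\theta_j$ of $\Sigma(W)\succeq0$. Its positive part is therefore within $4\theta_j$, and $4\theta_j\le\varepsilon\max\{w(W),F\}$ because $m_j\le256\,w(W)$.

**Space.** By Lemma 3.1 and (3), a level-$j$ node has at most $m_j/(20\theta_j)$ snapshots. Its FD sketch has at most $4m_j/\theta_j$ rows. Here
$$m_j/\theta_j=2^{10}\varepsilon^{-1}\min\{1,\sqrt{m_j/F}\}.$$
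The levels with $m_j<F$ contribute a geometric sum of $O(\rho/\varepsilon)$ rows. Every other stored level contributes $O(\rho/\varepsilon)$ rows and satisfies $\max\{F,1/\varepsilon\}\le m_j\le256M$. By (3), the buffer has at most $3m_{j_0-1}=O(\rho+1/\varepsilon)$ rows. This proves Theorem 3.2. ∎

**Normalized rows.** The clock rule satisfies (M1) and (M2). A level-$j$ node sits at a multiple of $m_{j-1}$ among the last $2m_j$ times, so the load is constant. Taking $F=M=N$ gives $O(1/\varepsilon)$ rows.

Nodes with $m_j/\theta_j\le1/2$ hold no rows and are determined by the clock, so they need not be stored. Only $O(\log(1/\varepsilon))$ levels remain, and the total space is $O(d/\varepsilon)$.

The FD updates take $O(d/\varepsilon)$ amortized time in total. Under the hypothesis on $N$, level $j_0$ holds no rows, so no dump of the buffer is computed. A dump at a stored level $j$ involves $n=O(\varepsilon^{-1}\sqrt{m_j/N})$ rows. It takes $O(dn^3)$ time and occurs at most once per $m_{j-1}$ updates. Summing over $m_j\le256N$ gives amortized time $O(d\varepsilon^{-3}/N)=O(d)$. ∎

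### A.3 Proofs of Lemma 4.1 and Theorem 4.2

**Part (a).** We use induction on $i$. A $0$-tick has gap at least one. Assume (a) for $i$.

First we check that adjacent identifiers in filter $i$ differ. In the sequence-based model, a light tick $t$ with predecessor $t^-$ satisfies $2^i/R\le t-t^-<2^{i+1}$. Before reduction modulo $L$, their identifiers differ by an integer between $1$ and $L-1$. For the identifiers of Section 5 the claim is immediate. So the guarantee for $\chi$ applies.

A promoted heavy tick already has gap at least $2^{i+1}$. A promoted light tick has a light predecessor that was not promoted, because $r\ge2$ and $11$ does not occur. Its new gap contains two old gaps, so it is also at least $2^{i+1}$.

**Part (b).** The case $i=0$ is immediate. In an interval without an $(i+1)$-tick, all $i$-ticks are light. There are at most $r+1$ of them, since $000$ does not occur. By induction, the interval has mass at most $(r+1)2^{i+1}+3r2^i\le3r2^{i+1}$.

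**Part (c).** The case $i=0$ is immediate. Let $t_0$ be the first time with $w[p,t_0]\ge8r2^i$. By induction, from $t_0$ on the two cascades have the same $i$-ticks $t_1<t_2<\cdots$. They also assign the same gaps to $t_2,t_3,\dots$.

If $w_{t_1}\ge2^{i+1}$, let $t^*=t_1$. Otherwise let $t^*$ be the first heavy tick among $t_2,\dots,t_{r+1}$, or $t_{r+1}$ if all are light. Put $t^*=\infty$ if this tick has not occurred. At $t^*$, the two copies of filter $i$ either both clear their lists or hold the same $r$ identifiers. Their decisions agree from $t^*$ on.

For $t<t^*$, the interval $[p,t]$ is covered by the following pieces, some possibly absent:

- the interval $[p,t_0)$;
- two intervals without $i$-ticks;
- the row $t_1$ and at most $r-1$ light gaps, each of mass below $2^{i+1}$.

Hence $w[p,t]<(8r+6r+2r)2^i=8r2^{i+1}$, which proves (c). ∎

**The deterministic rule.** Fix $T$, and consider a reference cascade started at the beginning of $W$. Since $m_j=8r2^{8j}$, part (c) shows that, up to time $T$, the timer started at $p$ rings at the first reference $(8j)$-tick $t$ with $w[p,t]\ge m_j$. This gives (M1) and the first half of (M2). If the timer has not rung, part (b) gives $w[p,T]\le m_j+3r2^{8j}\le2m_j$.

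A node $(j,p)$ with $j\ge1$ sits at a reference $8(j-1)$-tick with $w[p,T]\le2m_j$. By (a), there are at most $1+2m_j/256^{j-1}=O(r)$ such ticks. So the rule has load $r$.

Apply Theorem 3.2 with $F=N$ and $M=NR$. There are $O(r\log(NR))$ timers, and each uses $O(r\log(NR))$ scalars.

**The randomized rule.** Conditions (M1) and (M2) hold for every outcome of the coins. Fix the stream and $T$. Let $X_j$ be the set of values $\tau_j(s)\le T$ for starts $s\in W$. We claim that every interval $I\subseteq W$ satisfies
$$\mathbb E|X_j\cap I|\le3000\,(1+w(I)/m_j).\tag{4}$$
For $j=0$ this holds because arrivals have mass at least one.

A point of $X_{j+1}\cap I$ either has a successful level-$j$ coin, or is a time at which a timer from $X_j$ rings without one. The expected number of the first kind is at most $7w(I)/m_j$.

For a timer to ring without a success, its coins must fail on a fixed set of rows of total mass at least $m_j$. This has probability at most $e^{-7}<10^{-3}$. It is independent of $X_j$, which depends only on lower-level coins. By (M2), timers that ring in $I$ start in a fixed interval of mass at most $w(I)+2m_j$. Therefore
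$$\mathbb E|X_{j+1}\cap I|\le\frac{7w(I)}{m_j}+3\Big(3+\frac{w(I)}{m_j}\Big)=9+\frac{2560\,w(I)}{m_{j+1}},$$
which proves (4).

Apply (4) to the longest suffix of $W$ with mass at most $2m_j$. Each level then has $O(1)$ nodes in expectation, and each timer uses $O(1)$ scalars. The space calculation of Appendix A.2 gives the stated bound. ∎
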